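\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,enumitem}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{example}[thm]{Example}
\newtheorem{rem}[thm]{Remark}
\newcommand{\mkb}[1]{\expandafter\def\csname b#1\endcsname{\mathbf{#1}}}
\mkb{c}\mkb{d}\mkb{e}\mkb{g}\mkb{h}\mkb{p}\mkb{r}\mkb{s}\mkb{t}
\mkb{u}\mkb{v}\mkb{w}\mkb{x}\mkb{y}\mkb{z}
\mkb{B}\mkb{C}\mkb{G}\mkb{H}\mkb{I}\mkb{J}\mkb{O}\mkb{P}\mkb{Q}
\mkb{R}\mkb{U}\mkb{W}\mkb{X}\mkb{Y}\mkb{Z}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bups}{\boldsymbol{\upsilon}}
\newcommand{\cA}{\mathcal{A}}\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}\newcommand{\cS}{\mathcal{S}}
\newcommand{\RR}{\mathbb{R}}\newcommand{\CC}{\mathbb{C}}
\newcommand{\T}{\mathsf{T}}\newcommand{\HH}{\mathsf{H}}
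\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\Lip}{Lip}\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\re}{Re}\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Cocoercive or Conservative: What a Denoiser Must Be for Convergent Plug-and-Play Audio Signal Recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Convergence guarantees for plug-and-play (PnP) signal recovery are obtained by constraining the denoiser, often at a cost in accuracy.
Many sufficient conditions are available, including Lipschitz bounds for networks that modify the magnitude of a spectrogram.
However, they do not tell whether a given network that violates them can still be safe.
In this paper, we answer this question for all shift-equivariant denoisers with a finite receptive field.
Specifically, fix $\mu\in[0,1/2]$. We prove that bounded runs of PnP-ADMM settle on every least-squares problem whose strong convexity exceeds $\mu$ if and only if the denoiser is $(1-\mu)$-cocoercive or is a gradient with slopes in an explicit range.
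Every other denoiser, continuous or not, has an exact cycle on some problem.
Furthermore, we prove a dichotomy that does not depend on the algorithm.
For each fixed Lipschitz-continuous masking denoiser, PnP equilibria under normalized measurements are found by a simple iteration if the denoiser is pseudo-contractive or a gradient, and are PPAD-hard to approximate otherwise.
As applications, we determine the convergent amplitude modifiers, show that expansive ones need a spectral floor, and show that iterative social shrinkage can cycle and has PPAD-hard equilibria.
\end{abstract}

\begin{IEEEkeywords}
Plug-and-play (PnP) method, Lipschitz continuity, time-frequency masking, converse theorem, computational complexity.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{L}{earned} denoisers can serve as priors for signal recovery tasks on which they were never trained.
Plug-and-play (PnP) methods achieve this by calling the denoiser inside an optimization algorithm, such as the alternating direction method of multipliers (ADMM) \cite{venkat}.
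One network is then reused with many observation models.
Accordingly, a convergence guarantee should be a property of the network that remains valid when the observation model changes.

Existing guarantees can be sorted into three groups.
Lipschitz-type conditions require the denoiser to be firmly nonexpansive \cite{pesquet}, to have a contractive residual \cite{ryu}, or to be pseudo-contractive \cite{weiPC}.
Potential-based conditions require it to be \textit{conservative}, i.e., the gradient of a function, usually together with bounds on its slopes \cite{huraultGS,huraultProx,yukawa,weiCoCo,pritchard}.
Schedule-based methods change the denoiser during the iterations \cite{chan,huraultAnn}.
This paper concerns a fixed denoiser, as in the first two groups.

In audio signal processing, a typical denoiser is an \textit{amplitude modifier (AM)},
\begin{equation}
\cD_{\!\cA}(\bz)=\cA(|\bz|)\odot\sign(\bz),
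\label{eq:AM}
\end{equation}
which applies $\cA:\RR_+^N\to\RR_+^N$ to the magnitude of a spectrogram $\bz\in\CC^N$ and keeps its phase ($\sign(0)=0$).
Matsumoto, Uchida, Yoshino, and Yatabe \cite{lipsam} characterized the Lipschitz-continuous AMs, called LipsAMs, and built from them architectures with contractive residuals, called CoReM-LipsAMs.
In their experiment, these architectures made PnP-ADMM converge, whereas unconstrained AMs recovered speech more accurately but did not settle.
They suggested that other convergence conditions or other algorithms might ease this trade-off.

However, sufficient conditions cannot show how much room is left for such alternatives.
The closest negative results exhibit one bad member of a class, e.g., a bounded denoiser that causes divergence \cite{sun}, or a function that attains a step-size bound for nonconvex ADMM \cite{themelis}.
They do not decide the behavior of a given network.
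Converse passivity theorems in control \cite{khong} do address a given system, but they couple it with arbitrary passive systems.
A least-squares data term supplies only a static symmetric matrix, and this restriction is what allows expansive conservative denoisers to converge.

In this paper, we show that, for each individual convolutional denoiser, the first two groups exhaust the possibilities.
The theory has two parts.
The first part characterizes the denoisers with which PnP-ADMM settles on all least-squares problems.
Its main tool places several excerpts of a signal far apart in time, so that a local defect of the denoiser becomes an exact periodic orbit.
The second part treats all algorithms at once.
It wires excerpts into a circuit using only the measurement matrix, while the denoiser stays fixed.

Our results can be summarized in three points.
\begin{itemize}
\item We give a necessary and sufficient condition on a convolutional denoiser for the convergence of PnP-ADMM, without assuming any regularity (Theorem~\ref{thm:main}).
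\item We prove that each Lipschitz-continuous masking denoiser has either efficiently computable or PPAD-hard equilibria, and identify the boundary (Theorem~\ref{thm:hard}).
\item We express the condition in terms of the amplitude mapping of an AM, and apply the results to CoReM-LipsAMs, causal masks, and social shrinkage (Proposition~\ref{prop:AM} and Corollaries~\ref{cor:floor}--\ref{cor:social}).
\end{itemize}

Sect.~\ref{sec:pre} fixes the setting.
Sects.~\ref{sec:conv} and \ref{sec:hard} develop the two parts, Sect.~\ref{sec:AM} turns to AMs, and Sect.~\ref{sec:conc} discusses the scope of the results.
The longer proofs are collected in the appendices.

\section{Convolutional Denoisers and PnP Algorithms}
\label{sec:pre}

This section introduces the denoisers and algorithms under study.
We write $\|\cdot\|$ for the Euclidean norm and the operator norm, and $\Lip(\cdot)$ for the Lipschitz constant.
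The mapping $\cF_1\oplus\cF_2$ acts blockwise, and $\cF^{\oplus m}$ consists of $m$ copies of $\cF$.

\subsection{Slopes and Potentials}

An \textit{increment} of $\cF:\RR^N\to\RR^N$ is a pair $(\bd,\be)=(\bp-\bp',\cF(\bp)-\cF(\bp'))$.
We say that $\cF$ has \textit{slopes in $[-b,a]$} if all its increments satisfy
\begin{equation}
\langle a\bd-\be,\,\be+b\bd\rangle\ge0,
\label{eq:slope}
\end{equation}
or equivalently, $\Lip(\cF-\frac{a-b}{2}\Id)\le\frac{a+b}{2}$.
This property persists when the interval is enlarged.
The mapping is \textit{$\varrho$-cocoercive} if always $\langle\bd,\be\rangle\ge\varrho\|\be\|^2$, \textit{pseudo-contractive} if always $\langle\bd,\be\rangle\le\|\bd\|^2$, and \textit{conservative} if it is the gradient of a $C^1$ function, called its potential.

For Lipschitz-continuous $\cF$, we use two standard consequences of Rademacher's theorem and mollification.
Each of the above inequalities holds for all increments if and only if it holds for all pairs $(\bd,\bJ\bd)$, where $\bJ$ ranges over the Jacobians at the points of differentiability.
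Moreover, $\cF$ is conservative if and only if all these Jacobians are symmetric.

\subsection{Convolutional Denoisers}

A signal consists of $T$ frames $\bx_1,\dots,\bx_T\in\RR^F$ and is extended by zeros.
A frame may be one hop of a waveform or one column of a spectrogram, with $\CC$ identified with $\RR^2$.

\begin{dfn}[Convolutional denoiser]
A convolutional denoiser $\cD=(\cD_T)_{T\ge1}$ is given by
$(\cD_T(\bx))_t=\Phi(\bx_{t-\rho},\dots,\bx_{t+\rho})$, $1\le t\le T$,
for an integer $\rho\ge0$ and an arbitrary mapping $\Phi$ into $\RR^F$.
Its reflection is $\cS=2\cD-\Id$.
It is attenuating if $\|\cS(\bx)\|\le\|\bx\|$ for all $\bx$.
\end{dfn}

A property of $\cD$ means that property for every $\cD_T$, with constants independent of $T$.
We often omit the subscript.
The definition covers an AM built from a convolutional network, as well as the waveform denoiser $\bG^\HH\cD_{\!\cA}(\bG\bx)$, where $\bG$ is a short-time Fourier transform with a finite window.
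If $\bG^\HH\bG=\bI$ and the mask values $(\cA(\bx))_n/x_n$ lie in $[0,1]$, both are attenuating.
An attenuating denoiser also satisfies $\|\cD(\bx)\|\le\|\bx\|$.

Our negative results use the convolutional structure through the following observation%
\footnote{It holds equally for images. With $\rho$ zero frames added at both ends, it also holds under other boundary rules, such as circular extension.}.

\begin{lem}[Independent excerpts]
\label{lem:copy}
Let $\bU$ concatenate $m$ signals of lengths $T_1,\dots,T_m$, with $\rho$ zero frames between neighbors.
Then $\bU^\T\bU=\bI$ and $\bU^\T\circ\cD\circ\bU=\cD_{T_1}\oplus\dots\oplus\cD_{T_m}$.
The same holds for $\cS$.
\end{lem}
\begin{proof}
Within distance $\rho$ of an excerpt, all frames outside that excerpt are zero.
\end{proof}

\subsection{PnP Algorithms and Their Equilibria}

A \textit{problem} $(\bH,\by)$, of any signal length, specifies the data term $\mathfrak{F}(\bx)=\frac12\|\bH\bx-\by\|^2$.
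A weight on this term and a ridge penalty can be absorbed into $\bH$ and $\by$.
As in \cite{ryu,lipsam}, PnP-ADMM is
\begin{equation}
\left\lfloor\;
\begin{aligned}
\hat\bx^{[k+1]}&=\cD(\bxi^{[k]}-\bups^{[k]}),\\
\bxi^{[k+1]}&=\mathrm{prox}_{\mathfrak{F}}(\hat\bx^{[k+1]}+\bups^{[k]}),\\
\bups^{[k+1]}&=\bups^{[k]}+\hat\bx^{[k+1]}-\bxi^{[k+1]},
\end{aligned}\right.
\label{eq:admm}
\end{equation}
where $\mathrm{prox}_{\mathfrak{F}}(\bs)=(\bI+\bH^\T\bH)^{-1}(\bs+\bH^\T\by)$.
The PnP version of the iterative shrinkage-thresholding algorithm (ISTA), usually applied with $\|\bH\|\le1$, is
\begin{equation}
\bx^{[k+1]}=\cD\bigl(\bx^{[k]}-\bH^\T(\bH\bx^{[k]}-\by)\bigr).
\label{eq:ista}
\end{equation}
Both seek an \textit{equilibrium}, i.e., a zero of
\begin{equation}
\res(\bx)=\bigl\|\bx-\cD\bigl(\bx-\bH^\T(\bH\bx-\by)\bigr)\bigr\|.
\end{equation}

It is convenient to reduce Eq.~\eqref{eq:admm} to one variable. Put
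\begin{equation}
\bQ=2(\bI+\bH^\T\bH)^{-1}-\bI,\qquad \bc=(\bI+\bQ)\bH^\T\by,
\label{eq:Q}
\end{equation}
so that $2\,\mathrm{prox}_{\mathfrak{F}}(\bs)-\bs=\bQ\bs+\bc$.
For $k\ge1$, the variables $\bs=\bxi+\bups$ and $\bz=\bxi-\bups$ obey
\begin{equation}
\bz^{[k]}=\bQ\bs^{[k]}+\bc,\qquad
\bs^{[k+1]}=\tfrac12\bigl(\bs^{[k]}+\cS(\bz^{[k]})\bigr).
\label{eq:drs}
\end{equation}
Conversely, every solution of Eq.~\eqref{eq:drs} gives a run of Eq.~\eqref{eq:admm}.
The step $\br^{[k]}=\bs^{[k+1]}-\bs^{[k]}$ satisfies
\begin{equation}
\br^{[k]}=\hat\bx^{[k+1]}-\bxi^{[k]},\qquad \|\br^{[k]}\|=\res(\bxi^{[k]}).
\label{eq:step}
\end{equation}
For $\mu\in[0,1)$, let
\begin{equation}
\ell=(1+\mu)/(1-\mu).
\end{equation}
Then $\bH^\T\bH\succ\mu\bI$ if and only if the spectrum of $\bQ$ lies in $(-1,1/\ell)$.
Every symmetric $\bQ$ with such a spectrum, together with every $\bc$, arises from a problem, namely
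\begin{equation}
\bH=\bigl((\bI-\bQ)(\bI+\bQ)^{-1}\bigr)^{1/2},\;\; \by=\bH^{-1}(\bI+\bQ)^{-1}\bc.
\label{eq:H}
\end{equation}

\section{Convergent Denoisers: Definition and Characterization}
\label{sec:conv}

This section determines which denoisers make PnP-ADMM converge.
We first give two examples of failure, then state the characterization (Theorem~\ref{thm:main}), and finally present the construction behind its necessity (Lemma~\ref{lem:hb}).

\subsection{PnP-ADMM Can Cycle on Strongly Convex Problems}

A \textit{cycle} is a periodic run whose signal estimate is not constant.

\begin{example}[Bias]
Let $\cD(z)=(|z|+1)\sign(z)$, the non-Lipschitz AM considered in \cite{lipsam}, and let $H=\sqrt3$ and $y=0$.
Then $Q=-1/2$, and $s^{[k]}=(-1)^k\,4/5$ solves Eq.~\eqref{eq:drs}.
The estimate alternates between $\pm7/5$.
\end{example}

\begin{example}[Rotation]
Let $\cD=\mathrm{diag}(3/2,-1/2)$, which is Lipschitz continuous and conservative.
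For $\bQ=\frac{\sqrt3}{2}\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ and $\bc=\mathbf0$, each iteration rotates $\bs$ by $60^\circ$.
\end{example}

\subsection{Characterization of Convergent Denoisers}

We use the diagnostic monitored in \cite{lipsam}.

\begin{dfn}[$\mu$-convergent denoiser]
A denoiser is $\mu$-convergent if, for every problem with $\bH^\T\bH\succ\mu\bI$, every bounded run of Eq.~\eqref{eq:admm} satisfies $\|\hat\bx^{[k+1]}-\hat\bx^{[k]}\|\to0$.
\end{dfn}

For an attenuating denoiser, all runs are bounded because $2\|\bs^{[k+1]}\|\le(1+\|\bQ\|)\|\bs^{[k]}\|+\|\bc\|$ and $\|\bQ\|<1$.

\begin{thm}[Characterization of convergent denoisers]
\label{thm:main}
Let $\cD$ be a convolutional denoiser and $\mu\in[0,1/2]$.
The following statements are equivalent.
\begin{enumerate}[label=(\alph*)]
\item $\cD$ is $\mu$-convergent.
\item PnP-ADMM has no cycle on any problem with $\bH^\T\bH\succ\mu\bI$.
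\item At least one of the following conditions holds:
\begin{enumerate}[label=(C\arabic*),leftmargin=2.6em]
\item $\cD$ is $(1-\mu)$-cocoercive.
\item $\cD$ is conservative, and $2\cD-\Id$ has slopes in $[-\ell/a,a]$ for some $a\in[1/3,3]$.
\end{enumerate}
\end{enumerate}
Under (C1), the estimates on these problems always converge linearly to an equilibrium.
Under (C2), the estimates of a bounded run accumulate only at equilibria, and they converge if the potential is semialgebraic or, more generally, definable in an o-minimal structure.
\end{thm}
\begin{proof}
The proof is given in Appendix~\ref{app:main}.
\end{proof}

By expanding Eq.~\eqref{eq:slope}, (C1) says that $\cS$ has slopes in $[-1,\ell]$.
It is firm nonexpansiveness for $\mu=0$ and $\Lip(\Id-\cD)\le1$ for $\mu=1/2$.
Thus, these two familiar conditions are \textit{necessary} for every network that is not exactly a gradient.
An arbitrarily small asymmetry of one Jacobian is enough to exclude (C2).

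\subsection{Constructing Exact Cycles}

Harmonic balance predicts an oscillation by feeding a sinusoid into a nonlinearity and discarding the higher harmonics of the output \cite{khalil}.
It is normally an approximation.
Here it becomes exact, because a symmetric matrix acting on $n$ excerpts, each at a different phase of the oscillation, can remove the higher harmonics.
Cycles indexed by roots of unity were also used in \cite{goujaud}, where the objective function is designed to produce them.
In our setting, the nonlinearity is prescribed.

\begin{lem}[Exact harmonic balance]
\label{lem:hb}
Let $\cF:\RR^N\to\RR^N$ be any mapping, $n\ge3$, $\zeta=e^{2\pi\mathrm{i}/n}$, $\bp\in\RR^N$, $\bv\in\CC^N\setminus\{\mathbf0\}$, and
\begin{equation}
\bw(\bv)=\frac1n\sum_{j=0}^{n-1}\zeta^{-j}\cF\bigl(\bp+2\re(\zeta^j\bv)\bigr).
\label{eq:w}
\end{equation}
Let $\vartheta\in\{1,2\}$ and $\lambda=1+\vartheta(\zeta-1)$.
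Suppose that $\bB\bw(\bv)=\lambda\bv$ for a Hermitian matrix $\bB$.
Then there are a real symmetric $\bQ$, whose nonzero eigenvalues are eigenvalues of $\bB$, a vector $\bc$, and a nonconstant periodic sequence with
\begin{equation}
\bz^{[k]}+\vartheta(\bz^{[k+1]}-\bz^{[k]})=\bQ\,\cF^{\oplus n}(\bz^{[k]})+\bc.
\label{eq:cycle}
\end{equation}
\end{lem}
\begin{proof}
Let $\mathbf{f}=(\zeta^j)_{j=0}^{n-1}$ and $\bc=\mathbf1\otimes\bp$, and set
\begin{equation*}
\bQ=\tfrac2n\re(\mathbf{f}\mathbf{f}^\HH\otimes\bB),\qquad
\bz^{[k]}=\bc+2\re(\zeta^k\mathbf{f}\otimes\bv).
\end{equation*}
Since $n\ge3$, the vector $\mathbf{f}$ is orthogonal to its complex conjugate.
Hence $\bQ$ has the stated spectrum, and $\bz^{[k]}$ is nonconstant.
Shifting the index in Eq.~\eqref{eq:w} gives $(\mathbf{f}^\HH\otimes\bI)\cF^{\oplus n}(\bz^{[k]})=n\zeta^k\bw(\bv)$.
Therefore, both sides of Eq.~\eqref{eq:cycle} equal $\bc+2\re(\lambda\zeta^k\mathbf{f}\otimes\bv)$.
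\end{proof}

The case $\vartheta=2$ is used for ADMM, and $\vartheta=1$ gives the following counterpart for ISTA.

\begin{prop}
\label{prop:ista}
If a Lipschitz-continuous convolutional denoiser is neither pseudo-contractive nor conservative, then Eq.~\eqref{eq:ista} has a cycle on some problem with invertible $\bH$ and $\|\bH\|\le1$.
\end{prop}
\begin{proof}
The proof is given in Appendix~\ref{app:ista}.
\end{proof}

\section{Complexity of Computing PnP Equilibria}
\label{sec:hard}

A cycle leaves open the possibility that damping, another initialization, or a different solver finds an equilibrium.
Indeed, for a continuous attenuating denoiser and $\bH^\T\bH\succ\bO$, an equilibrium exists by Brouwer's theorem applied to Eq.~\eqref{eq:drs}.
This section shows that finding one can be intractable.

\subsection{A Dichotomy for Every Fixed Denoiser}

A PPAD-hard problem is at least as hard as approximating general Brouwer fixed points \cite{papa}, and it has no polynomial-time algorithm unless all problems in PPAD do.
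In the next theorem, the denoiser is \textit{not} part of the input.
The input consists only of $\bH$ and $\by$, with rational entries.

\begin{thm}[Complexity dichotomy]
\label{thm:hard}
Fix a Lipschitz-continuous, attenuating, convolutional denoiser $\cD$.
All constants below may depend on $\cD$.
\begin{enumerate}[label=(\roman*)]
\item Suppose that $\cD$ is pseudo-contractive or conservative.
For all $\nu,\varepsilon>0$ and every problem with $\nu\bI\preceq\bH^\T\bH\preceq\bI$, a point with $\res(\bx)\le\varepsilon$ is found using one matrix square root and $O(1+\|\by\|^2/(\nu\varepsilon)^2)$ denoiser calls and matrix-vector products.
\item Otherwise, there are constants $\nu,\varepsilon>0$ for which the same task is PPAD-hard, even when $\|\by\|^2=O(T)$.
\item Let $\mu\in[0,1)$.
If $\cD$ is neither $(1-\mu)$-cocoercive nor conservative, then the hardness in (ii) holds for problems with $(\mu+\nu)\bI\preceq\bH^\T\bH\preceq\nu^{-1}\bI$, with constants that also depend on $\mu$.
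\end{enumerate}
\end{thm}
\begin{proof}
The proof is given in Appendix~\ref{app:hard}.
\end{proof}

Part~(i) uses standard arguments, in the spirit of \cite{weiPC,huraultGS}, and is included to complete the dichotomy.
The contribution is (ii) and (iii), which hold at constant accuracy and bounded condition number.
For a non-conservative denoiser as in Theorem~\ref{thm:hard} and $\mu\le1/2$, Theorems~\ref{thm:main} and \ref{thm:hard} have the same boundary: either ADMM converges linearly on every problem, or computing equilibria is PPAD-hard.

\subsection{Building a Circuit from a Fixed Denoiser}

The proof assigns three roles to excerpts of the signal.
Excerpts on which the denoiser is nonlinear act as neurons.
Excerpts on which it violates the slope bound act as amplifiers, after being tuned close to resonance.
Excerpts on which its Jacobian is asymmetric turn the symmetric coupling $\bQ$ into one-way links, as a gyrator does in an electrical network \cite{tellegen}.

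The difficulty is that an amplifier is linear only locally, so that saturation might create additional equilibria that are easy to find.
We exclude them by tuning the amplifier at an almost \textit{worst} violation of the slope bound.
A bounded input then forces a bounded state, whatever the denoiser does elsewhere.

\section{Convergent Amplitude Modifiers as an Application}
\label{sec:AM}

The above theorems apply directly to waveform denoisers.
When the unknown is the spectrogram itself, their conditions can also be read from the amplitude mapping.

\subsection{Conditions on the Amplitude Mapping}

The next proposition adapts the polar-coordinate argument of \cite{lipsam} to slope intervals.
As in that paper, $\cA$ is \textit{zero-preserving} if $x_n=0$ implies $(\cA(\bx))_n=0$.

\begin{prop}
\label{prop:AM}
Let $\cA$ be continuous and $a,b>0$.
Then $2\cD_{\!\cA}-\Id$ has slopes in $[-b,a]$ if and only if $\cA$ is zero-preserving and $2\cA-\Id$ has slopes in $[-b,a]$ on $\RR_+^N$.
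In this case, all mask values lie in $[\frac{1-b}{2},\frac{1+a}{2}]$, and $\cD_{\!\cA}$ is conservative if and only if $\cA$ is.
\end{prop}
\begin{proof}
The proof is given in Appendix~\ref{app:AM}.
\end{proof}

By Theorem~\ref{thm:main}, every $\mu$-convergent convolutional AM with $\mu\le1/2$ is a LipsAM.
The restriction to this class in \cite{lipsam} therefore discards no such AM.
In addition, a steep transition of the mask limits how strongly any bin can be suppressed.

\begin{cor}[Spectral floor]
\label{cor:floor}
Let $\cD_{\!\cA}$ be a $0$-convergent convolutional AM with continuous $\cA$, and let $\Lambda=\Lip(\cA)$.
Then $\Lambda\le2$.
If $\Lambda>1$, then $\cA$ is conservative and every mask value is at least $(\Lambda-1)/(2\Lambda-1)$.
If the mask values come arbitrarily close to both $0$ and $1$, then $\cA$ is firmly nonexpansive.
\end{cor}
\begin{proof}
The slopes of $\cA$ and the mask values lie in $[\frac{1-1/a}{2},\frac{1+a}{2}]\subset[-1,2]$ for some $a\in[1/3,3]$, where $a=1$ under (C1).
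If $\Lambda>1$, then $a\ge2\Lambda-1>1$, which gives (C2) and the floor.
The interval contains both $0$ and $1$ only when $a=1$.
\end{proof}

The floor is attained for every $\Lambda\in(1,2]$.
An example is the element-wise $\cA$ that starts from zero with slope $(\Lambda-1)/(2\Lambda-1)$, switches to slope $\Lambda$ at $x=1$, and follows the identity after meeting it.

\subsection{CoReM-LipsAMs}

A CoReM-LipsAM yields a denoiser with $\Lip(\Id-\cD)\le C$.
The guarantee in \cite{lipsam}, based on \cite{ryu}, allows general data terms and requires a modulus of strong convexity above $C/(1+C-2C^2)$, including the weight.
For least squares, much less is needed.

\begin{cor}
If $\Lip(\Id-\cD)\le C\le1$, then PnP-ADMM converges linearly whenever $\bH^\T\bH\succ\frac{C}{1+C}\bI$.
Conversely, a non-conservative convolutional denoiser is $\frac12$-convergent only if $\Lip(\Id-\cD)\le1$.
\end{cor}
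\begin{proof}
The reflection has slopes in $[1-2C,1+2C]\subset[-1,\ell]$ for $\mu=C/(1+C)$.
Both claims follow from Theorem~\ref{thm:main}, whose sufficiency proof does not use the convolutional structure.
\end{proof}

For the value $C=0.99$ used in \cite{lipsam}, the required modulus falls from about $33.2$ to below $0.5$.

\subsection{Causal Masks and Social Shrinkage}

A denoiser is \textit{causal} if its $t$th output frame depends only on frames up to $t$, and \textit{memoryless} if it depends only on frame $t$.

\begin{cor}[Causal denoisers]
Let $\mu\in[0,1/2]$.
A causal convolutional denoiser that is not memoryless is $\mu$-convergent if and only if it is $(1-\mu)$-cocoercive.
\end{cor}
\begin{proof}
Under (C2), the denoiser is Lipschitz continuous, and its Jacobians are both symmetric and block triangular.
They are thus block diagonal, and the denoiser is memoryless.
\end{proof}

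Social shrinkage \cite{kowalski,siedenburg} thresholds a coefficient according to the energy of its neighbors.
With a neighborhood along time, it acts on the real coefficients of each band by
\begin{equation}
(\cD(\bx))_t=x_t\Bigl(1-\frac{\tau^p}{E_t^p}\Bigr)_+,\qquad E_t^2=\sum_{|j-t|\le\rho}x_j^2,
\label{eq:social}
\end{equation}
with output zero when $E_t=0$.
Here $p=1$ gives the windowed group lasso and $p=2$ the persistent empirical Wiener operator.
These mappings are used inside ISTA in audio restoration, although they are not proximity operators \cite{gribonval}.
No general convergence theorem for this practice is possible.

\begin{cor}[Social shrinkage]
\label{cor:social}
Fix $\tau>0$, $\rho\ge1$, and $p\in\{1,2\}$.
Then ISTA with Eq.~\eqref{eq:social} has a cycle on a problem with invertible $\bH$ and $\|\bH\|\le1$, and approximating its equilibria on such problems is PPAD-hard.
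\end{cor}
\begin{proof}
The denoiser is attenuating.
It is Lipschitz continuous because its residual $x_t\min(1,\tau^p/E_t^p)$ is continuous and piecewise smooth, with a banded Jacobian whose entries are bounded by $1+p$.
Restrict the residual to three frames spaced $\rho$ apart, with all other frames zero.
At $(\tau,\tau,\tau)$, its Jacobian satisfies
$J_{12}=-p\,2^{-1-p/2}\ne-p\,3^{-1-p/2}=J_{21}$ and $J_{13}=J_{31}=0$.
Thus, $\cD$ is not conservative.
Near this point, the residual is positive and homogeneous of degree $1-p$.
For $p=2$, this gives $\mathbf1^\T\bJ\mathbf1<0$.
For $p=1$, it gives $\bJ\mathbf1=\mathbf0$, whereas $(\bJ^\T\mathbf1)_1=J_{21}-J_{12}\ne0$.
In both cases, $\bJ+\bJ^\T$ is not positive semidefinite, so $\cD$ is not pseudo-contractive.
Proposition~\ref{prop:ista} and Theorem~\ref{thm:hard}(ii) apply.
\end{proof}

\section{Conclusion}
\label{sec:conc}

We characterized the convolutional denoisers with which PnP-ADMM settles on all least-squares problems above a given modulus $\mu\le1/2$, and we proved a complexity dichotomy for the equilibria of each fixed denoiser.
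For a non-conservative network, the Lipschitz-type constraint cannot be weakened, and for Lipschitz-continuous masks a change of solver cannot remove it unless PPAD is tractable.
The remaining design freedom lies in exactly conservative architectures and in restrictions on the observation model.

Several limitations should be noted.
The negative results are worst-case statements over $\bH$.
They do not imply failure for a particular room, and a narrower family, such as pure convolutions, may admit more denoisers.
The cycles are not claimed to be attracting, and the accuracy at which hardness begins may be very small.
We have not characterized ADMM for $\mu>1/2$, or classified the complexity for conservative denoisers outside (C2) when $\|\bH\|>1$.
Finally, this work is theoretical, and the recovery quality attainable under (C2) remains to be measured.

\appendices

\section{Proof of Theorem \ref{thm:main}}
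\label{app:main}

For $\ell\ge1$ and $\bu,\bw\in\CC^N$, define
\begin{align}
\Gamma(\bu,\bw)&=\re\langle\ell\bu-\bw,\bw+\bu\rangle\nonumber\\
&=\ell\bigl(\|\bu-q_0\bw\|^2-q_1^2\|\bw\|^2\bigr),
\label{eq:Gamma}
\end{align}
where $q_0=(1/\ell-1)/2$ and $q_1=(1/\ell+1)/2$ are the center and radius of $(-1,1/\ell)$.
A mapping has slopes in $[-1,\ell]$ if and only if $\Gamma\ge0$ on its increments.

\begin{lem}
\label{lem:house}
If $\bw^\HH\bu$ is real and $\Gamma(\bu,\bw)<0$, then $\bB\bw=\bu$ for a Hermitian $\bB$ with spectrum in $(-1,1/\ell)$.
For real vectors, $\bB$ can be chosen real.
\end{lem}
\begin{proof}
By Eq.~\eqref{eq:Gamma}, $\bw\ne\mathbf0$ and $t=\|\bu-q_0\bw\|/\|\bw\|<q_1$.
The vectors $t\bw$ and $\bu-q_0\bw$ have equal norms and a real inner product.
Hence a Householder reflection or the identity, denoted by $\bR$, maps the former to the latter.
Take $\bB=q_0\bI+t\bR$.
\end{proof}

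The implication (a)$\Rightarrow$(b) is immediate. We prove the other two.

\subsection{Sufficiency: (c) Implies (a)}

In both cases, $\cS$ has slopes in $[-b,a]$ with $ab=\ell$ and $a\in[1/3,3]$.
For (C1), take $(a,b)=(\ell,1)$, noting that $\ell\le3$.
Set
\begin{equation*}
\kappa=(1+a)(1-b),\quad \gamma=a-b-\kappa/4,\quad q(\bu)=\langle\bu,\bQ\bu\rangle.
\end{equation*}
Under (C2), write $\cS=\nabla\phi$.
Under (C1), $\kappa=0$, and all terms involving $\phi$ are omitted.
We use
\begin{equation*}
V(\bs,\br)=\tfrac\kappa2E(\bs)+2\|\br\|^2-\gamma q(\br),
\end{equation*}
where $E(\bs)=\frac12q(\bs)-\phi(\bQ\bs+\bc)$.
Combining a slope inequality with a potential in this way follows the multiplier method of absolute stability theory \cite{zames}.

Fix $k$, omit it, and mark quantities at $k+1$ by primes.
Let $\bg=\br'-\br$.
Since $\cS(\bz)=\bs+2\br$, the increment of $\cS$ from $\bz$ to $\bz'$ is $\bd=\bQ\br$, $\be=2\br'-\br$.
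By Eq.~\eqref{eq:slope},
\begin{equation*}
\Sigma=\ell\|\bd\|^2+(a-b)\langle\bd,\be\rangle-\|\be\|^2\ge0.
\end{equation*}
Let $\epsilon=\phi(\bz')-\phi(\bz)-\frac12\langle\cS(\bz)+\cS(\bz'),\bd\rangle$.
The function $f=\phi+\frac b2\|\cdot\|^2$ is convex with $(a+b)$-Lipschitz gradient, and hence \cite[Theorem~2.1.5]{nesterov}
\begin{equation*}
f(\bz')-f(\bz)-\langle\nabla f(\bz),\bd\rangle\ge\frac{\|\be+b\bd\|^2}{2(a+b)}.
\end{equation*}
Subtracting $\frac12\langle\be+b\bd,\bd\rangle$ gives $\epsilon\ge-\Sigma/(2(a+b))$.
Exchanging $\bz$ and $\bz'$ then yields $|\epsilon|\le\Sigma/(2(a+b))$.

Direct expansion gives
\begin{align*}
\|\be\|^2&=2\|\br'\|^2-\|\br\|^2+2\|\bg\|^2,\\
\langle\bd,\be\rangle&=q(\br')-q(\bg),\\
E(\bs')-E(\bs)&=-\langle\br+\br',\bQ\br\rangle-\epsilon\\
&=-\tfrac32q(\br)-\tfrac12q(\br')+\tfrac12q(\bg)-\epsilon.
\end{align*}
Together with $a-b-\kappa=\ell-1$, these identities yield
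\begin{align}
V-V'={}&\bigl(\Sigma+\tfrac\kappa2\epsilon\bigr)+\langle\bg,(2\bI+\gamma\bQ)\bg\rangle\nonumber\\
&+\langle\br,(\bI+\bQ)(\bI-\ell\bQ)\br\rangle.
\label{eq:lyap}
\end{align}
If $b\le1$, then $|\kappa|\le1+a\le4a$. If $b>1$, then $|\kappa|\le4b$.
Thus, the first term of Eq.~\eqref{eq:lyap} is nonnegative.
So is the second, because $2+\gamma t\ge0$ at both $t=-1$ and $t=1/\ell$:
\begin{align*}
4(2-\gamma)&=(3-a)(3+b)\ge0,\\
4(2\ell+\gamma)&=(3a-1)(3b+1)\ge0.
\end{align*}
Consequently, $V-V'\ge\nu\|\br\|^2$, where $\nu>0$ is the smallest eigenvalue of $(\bI+\bQ)(\bI-\ell\bQ)$.

Along a bounded run, $V$ is bounded below, so $\br^{[k]}\to\mathbf0$.
Since $\cD$ is Lipschitz continuous, this proves (a).
By Eq.~\eqref{eq:step}, all accumulation points of the estimates are equilibria.

Under (C1), $0\le\gamma\le2$, so $0\le V\le4\|\br\|^2$.
Thus, $V'\le(1-\nu/4)V$ and $\nu\|\br\|^2\le V$, which proves linear convergence of every run.

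Under (C2), we apply \cite[Theorem~2.9]{attouch}.
It implies that a bounded sequence converges if a definable $C^1$ function decreases by at least a fixed positive multiple of the squared step, and its gradient at the new point is bounded by a fixed multiple of the step.
For the sequence $(\bs^{[k]},\br^{[k]})$, the step $(\br,\bg)$ has norm comparable to $\|\br\|$, since $2\br'=\br+\be$ and $\cS$ is Lipschitz continuous.
Moreover, $\nabla V(\bs',\br')=(-\kappa\bQ\br',(4\bI-2\gamma\bQ)\br')$.
Both requirements follow. \hfill$\square$

\subsection{Necessity: (b) Implies (c)}

\textit{Step 1 (reduction).}
Let $\cF$ be a direct sum of mappings $\cS_T$.
To contradict (b), it suffices to find a nonconstant periodic solution of
\begin{equation}
2\bz^{[k+1]}=\bz^{[k]}+\bQ\cF(\bz^{[k]})+\bc,
\label{eq:zrec}
\end{equation}
where $\bQ$ is symmetric with spectrum in $(-1,1/\ell)$.
Indeed, by Lemma~\ref{lem:copy}, replacing $(\bz,\bQ,\bc)$ by $(\bU\bz,\bU\bQ\bU^\T,\bU\bc)$ lets us assume $\cF=\cS$.
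Put $\bs^{[k]}=\sum_{j\ge1}2^{-j}\cS(\bz^{[k-j]})$.
This periodic sequence satisfies the second equation in Eq.~\eqref{eq:drs}.
The difference $\bz^{[k]}-\bQ\bs^{[k]}-\bc$ is periodic and is halved at each step, so it vanishes.
We thus have a periodic run for the problem in Eq.~\eqref{eq:H}.
If $\cD(\bz^{[k]})$ were constant, Eq.~\eqref{eq:zrec} would reduce to an affine iteration with matrix $(\bI-\bQ)/2$.
This is a contraction, which has no nonconstant periodic orbit.
Hence the run is a cycle.

\textit{Step 2 (Lipschitz continuity).}
Suppose that $\cS$ does not have slopes in $[-3\ell,3]$.
Then some increment $(\bd,\be)$, with $\bd=\bp-\bp'$, has $\Gamma(-3\bd,\be)=\langle3\bd-\be,\be+3\ell\bd\rangle<0$.
Lemma~\ref{lem:house} gives $\bQ$ with $\bQ\be=-3\bd$.
For $\bc=2\bp'-\bp-\bQ\cS(\bp)$, the sequence $\bp,\bp',\bp,\dots$ solves Eq.~\eqref{eq:zrec}.
Thus, (b) forces slopes in $[-3\ell,3]$, and $\cS$ is Lipschitz continuous.

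\textit{Step 3 (a criterion for cycles).}
Let $\cF$ be as in Step~1, with Jacobian $\bJ$ at $\bp$, and let $\lambda=2e^{2\pi\mathrm{i}/n}-1$, $n\ge3$.
Suppose that a continuous path $\bv_t$, $|t|\le t_0$, has the following properties:
\begin{itemize}
\item $\Gamma(\lambda\bv_t,\bJ\bv_t)<0$ for all $t$;
\item $\im\bigl(\lambda(\bJ\bv_t)^\HH\bv_t\bigr)$ is nonzero with opposite signs at $t=\pm t_0$.
\end{itemize}
In Eq.~\eqref{eq:w}, $\bw(\delta\bv_t)/\delta\to\bJ\bv_t$ uniformly in $t$ as $\delta\downarrow0$, since $\sum_j\zeta^{-j}=\sum_j\zeta^{-2j}=0$.
For small $\delta$, both properties therefore hold with $(\bv_t,\bJ\bv_t)$ replaced by $(\delta\bv_t,\bw(\delta\bv_t))$.
By the intermediate value theorem, $\lambda\bw(\bv)^\HH\bv$ is real for some $\bv=\delta\bv_t$, and $\bv\ne\mathbf0$ by the first property.
Lemma~\ref{lem:house} and Lemma~\ref{lem:hb} with $\vartheta=2$ now give a nonconstant periodic solution of Eq.~\eqref{eq:zrec} for $\cF^{\oplus n}$.
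Hence (b) excludes such a path.

\textit{Step 4 (non-conservative denoisers).}
Suppose that $\cD$ is not conservative and violates (C1).
Then $\cS$ has Jacobians $\bJ_1$ and $\bJ_2$, possibly at different lengths, and there are real vectors with
\begin{equation*}
\Gamma(\bd,\bJ_1\bd)<0,\qquad \bg_1^\T(\bJ_2-\bJ_2^\T)\bg_2=1.
\end{equation*}
Take $\bJ=\bJ_1\oplus\bJ_2$ and
\begin{equation}
\bv_t=\bigl(\bd,\;\eta(\bg_1+\mathrm{i}t\bg_2)\bigr),\qquad|t|\le1.
\label{eq:path}
\end{equation}
For small $\eta>0$, we have $\Gamma(\bv_t,\bJ\bv_t)<0$ on the whole path, and $\im((\bJ\bv_t)^\HH\bv_t)=-\eta^2t$.
Since $\lambda\to1$ as $n\to\infty$, Step~3 gives a contradiction for large $n$.

\textit{Step 5 (conservative denoisers).}
Let $\cD$ be conservative.
Let $a_0$ and $-b_0$ be the supremum and infimum of the eigenvalues of the Jacobians of $\cS$ over all lengths.
By Step~2, $a_0\le3$ and $b_0\le3\ell$.
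Suppose that $a_0,b_0>0$ and $a_0b_0>\ell$.
Then there are Jacobians and unit vectors with $\bJ_1\bd_1=a'\bd_1$ and $\bJ_2\bd_2=-b'\bd_2$, where $a',b'>0$ and $a'b'>\ell$.
For $\bJ=\bJ_1\oplus\bJ_2$ and $\bv_t=(\sqrt{b'+t}\,\bd_1,\sqrt{a'-t}\,\bd_2)$,
\begin{align*}
(\bJ\bv_t)^\HH\bv_t&=(a'+b')\,t,\\
\Gamma(\bv_0,\bJ\bv_0)&=(\ell-a'b')(a'+b')<0.
\end{align*}
Since $\im\lambda>0$, Step~3 gives a contradiction for small $t_0$ and large $n$.
Therefore, $a=\max(a_0,1/3)$ satisfies $b_0\le\ell/a$, which is (C2). \hfill$\square$

\section{Proof of Proposition \ref{prop:ista}}
\label{app:ista}

\begin{proof}
Choose Jacobians of $\cD$ and vectors with $\bd^\T\bJ_1\bd>\|\bd\|^2$ and $\bg_1^\T(\bJ_2-\bJ_2^\T)\bg_2=1$.
Let $\cF$ be the corresponding direct sum of two mappings $\cD_T$, and use the path in Eq.~\eqref{eq:path}.
For small $\eta$ and then large $n$, the number $\zeta(\bJ\bv_t)^\HH\bv_t$ has real part above $\|\bv_t\|^2$, and its imaginary part has opposite signs at the endpoints.
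The limiting argument of Step~3 gives $\bv\ne\mathbf0$ for which $\omega=\zeta\bw(\bv)^\HH\bv$ is real and exceeds $\|\bv\|^2$.
The matrix $\bB=\bv\bv^\HH/\omega$ has spectrum in $[0,1)$ and satisfies $\bB\bw(\bv)=\zeta\bv$.
Lemma~\ref{lem:hb} with $\vartheta=1$ and Lemma~\ref{lem:copy} give a nonconstant periodic solution of $\bz^{[k+1]}=\bQ\cD(\bz^{[k]})+\bc$ with $\bO\preceq\bQ\prec\bI$.
Set $\bH=(\bI-\bQ)^{1/2}$ and $\by=\bH^{-1}\bc$.
Then $\bx^{[k]}=\cD(\bz^{[k]})$ solves Eq.~\eqref{eq:ista}, and it is nonconstant because it determines $\bz^{[k+1]}$.
\end{proof}

\section{Proof of Theorem \ref{thm:hard}}
\label{app:hard}

We reduce from \textsc{Pure-Circuit} \cite{pure}.
An instance is a circuit, possibly with feedback, in which each node is the output of exactly one gate.
A solution assigns $0$, $1$, or $\bot$ to each node, subject to the following rules.
A NOT gate negates an input in $\{0,1\}$.
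A NOR gate outputs $1$ if both inputs are $0$, and outputs $0$ if some input is $1$.
A PURIFY gate has one input and two outputs; at least one output lies in $\{0,1\}$, and both equal the input if it lies in $\{0,1\}$.
Finding a solution is PPAD-complete even when each node has total degree at most three \cite[Corollary~2.3]{pure}.

Two lemmas carry out the reduction.

\begin{lem}
\label{lem:rnn}
Let $\beta:\RR\to\RR$ be bounded and Lipschitz continuous, with $\beta(0)=0$ and $\beta(1)=1$.
There are $K,\delta_0>0$ and a finite set of rationals such that it is PPAD-hard to find $\bt$ with
\begin{equation}
\|\bt-\bW\beta(\bt)-\bh\|_\infty\le\delta_0,
\label{eq:rnn}
\end{equation}
where $\beta$ acts element-wise, $\bW$ and $\bh$ have entries in that set, and $\|\bh\|_\infty$ and the absolute row and column sums of $\bW$ are at most $K$.
\end{lem}
\begin{proof}
Fix a rational $\delta_1\in(0,1/(4\Lip(\beta))]$.
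Decode $t$ as $0$ if $|t|\le\delta_1$, as $1$ if $|t-1|\le\delta_1$, and as $\bot$ otherwise.
The first two cases imply $\beta(t)\le1/4$ and $\beta(t)\ge3/4$, respectively.
Let $\chi_{s,s'}$ be a continuous function equal to $0$ on $(-\infty,s]$ and to $1$ on $[s',\infty)$.
Represent NOT by $1-\chi_{1/4,3/4}(v)$, NOR by $1-\chi_{1/4,3/4}(\max(v,v'))$, and the outputs of PURIFY by $\chi_{1/4,1/2}(v)$ and $\chi_{1/2,3/4}(v)$.
Here $v,v'$ are the values of $\beta$ at the input nodes.
If each node variable is within $\delta_1$ of its gate function, decoding solves the circuit.

Since $\beta$ is continuous, bounded, and nonconstant, linear combinations of the functions $\beta(\text{affine})$ are uniformly dense in the continuous functions on any compact set \cite[Theorem~2]{hornik}.
Approximate the four gate functions in this way, with rational coefficients, to accuracy $\delta_1/2$ for $|v|,|v'|\le\sup|\beta|$.
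Introduce one variable for each node and one for the argument of each hidden unit.
Their defining equations have the form $\bt=\bW\beta(\bt)+\bh$.
The degree bound gives a constant $K$, and a sufficiently small constant $\delta_0$ keeps the additional error at each node below $\delta_1/2$.
\end{proof}

\begin{lem}
\label{lem:sim}
Let $\ell\ge1$.
Let $\cF:\RR^N\to\RR^N$ be $L$-Lipschitz continuous with $\|\cF(\bz)\|\le\|\bz\|$ for all $\bz$.
Assume that $\cF$ is not conservative and does not have slopes in $[-1,\ell]$.
Then there are $\nu,\varepsilon>0$ such that it is PPAD-hard to find $\bz$ with
\begin{equation}
\|\bz-\bQ\cF^{\oplus m}(\bz)-\bc\|\le\varepsilon,
\label{eq:sim}
\end{equation}
given $m$, a rational symmetric $\bQ$ with spectrum in $[-1+\nu,1/\ell-\nu]$, and a rational $\bc$ with entries bounded by a constant.
\end{lem}
\begin{proof}
\textit{Step 1 (neuron).}
If $\cF$ were linear, it would be nonexpansive and have slopes in $[-1,\ell]$.
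Being continuous, it is therefore not additive: $\bv=\cF(\bp+\bu)-\cF(\bp)-\cF(\bu)\ne\mathbf0$ for some $\bp,\bu$.
The function
\begin{equation*}
\beta(t)=\bv^\T\bigl(\cF(\bp+t\bu)-\cF(\bp)-\cF(t\bu)\bigr)/\|\bv\|^2
\end{equation*}
is bounded by $2L\|\bp\|/\|\bv\|$ and satisfies the assumptions of Lemma~\ref{lem:rnn}, which supplies $K$ and $\delta_0$.
Replace $\cF$ by $\cF\oplus\cF$, which preserves all hypotheses and only doubles $m$.
With $\bp_1=(\bp,\mathbf0)$, $\bu_1=(\bu,\bu)$, and $\bv_1=(\bv,-\bv)/\|\bv\|^2$, we then have
$\beta(t)=\bv_1^\T(\cF(\bp_1+t\bu_1)-\cF(\bp_1))$.

\textit{Step 2 (amplifier).}
The numbers $\theta\ge0$ for which $\theta\cF$ has slopes in $[-1,\ell]$ form a closed interval $[0,\theta_*]$, with $1/L\le\theta_*<1$.
Take $\theta\in(\theta_*,1]$.
There are a point $\bp_2$, with Jacobian $\bJ_2$, and a unit vector $\bu_2$ such that $\Gamma(\bu_2,\theta\bJ_2\bu_2)<0$.
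Lemma~\ref{lem:house} gives a real symmetric $\bB_0$ with spectrum in $(-1,1/\ell)$ and $\theta\bB_0\bJ_2\bu_2=\bu_2$.
Set $\bB=\theta_*\bB_0$.

Every increment of $\cF$ satisfies $\Gamma(\bd,\theta_*\be)\ge0$, so Eq.~\eqref{eq:Gamma} gives
$\|\bd-\bB\be\|\ge(q_1-\|\bB_0-q_0\bI\|)\,\theta_*\|\be\|$.
The factor on the right is positive.
Hence there is $K_B$ with
\begin{equation}
\|\bd\|\le K_B\|\bd-\bB\be\|\quad\text{for all increments of }\cF.
\label{eq:global}
\end{equation}
In particular, $\bI-\bB\bJ_2$ is invertible.
Moreover, $(\bI-\bB\bJ_2)\bu_2=(1-\theta_*/\theta)\bu_2$ and $\|\bJ_2\bu_2\|\ge1$.
With $\bv_2=\bJ_2\bu_2/\|\bJ_2\bu_2\|$, the gain
\begin{equation}
\Omega=\bv_2^\T\bJ_2(\bI-\bB\bJ_2)^{-1}\bu_2\ge(1-\theta_*/\theta)^{-1}
\label{eq:gain}
\end{equation}
can be made arbitrarily large by choosing $\theta$ close to $\theta_*$.

\textit{Step 3 (relay and cells).}
Choose a point $\bp_3$, with Jacobian $\bJ_3$, and vectors with $\bg_1^\T(\bJ_3-\bJ_3^\T)\bg_2=1$.
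A \textit{cell of type $j\in\{1,2,3\}$} is the mapping
\begin{equation*}
\sigma_j(\bx)=\sqrt{m_j}\,\bigl(\cF(\bp_j+\bx/\sqrt{m_j})-\cF(\bp_j)\bigr),
\end{equation*}
where $m_1=1$, and the integers $m_2,m_3$ are chosen later.
Each $\sigma_j$ is $L$-Lipschitz continuous and vanishes at zero.
For $j=2,3$, $\sigma_j(\bx)\to\bJ_j\bx$ uniformly on bounded sets as $m_j\to\infty$.
Furthermore,
\begin{equation}
\begin{aligned}
\|\bx\|&\le K_B\|\bx-\bB\sigma_2(\bx)\|,\\
\|\sigma_2(\bx)\|&\le\|\bx\|+2\sqrt{m_2}\,\|\bp_2\|,
\end{aligned}
\label{eq:cell}
\end{equation}
by Eq.~\eqref{eq:global} and the growth bound on $\cF$.

\textit{Step 4 (wiring).}
For a block vector, let $\|\cdot\|_*$ be the largest norm of a block.
For a block matrix, let it be the largest sum of block norms along a block row or column.
This norm is submultiplicative and dominates the operator norm.

Given an instance $(\bW,\bh)$ of Lemma~\ref{lem:rnn} with $n$ variables, we wish to implement, for $1\le i\le n$,
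\begin{equation}
\begin{aligned}
\bx_{1,i}&=\eta^2\,\bu_1\bv_2^\T\sigma_2(\bx_{2,i}),\\
\bx_{2,i}&=\bB\sigma_2(\bx_{2,i})\\
&\quad+\frac{\bu_2}{\eta^2\Omega}\Bigl(\sum_jW_{ij}\bv_1^\T\sigma_1(\bx_{1,j})+h_i\Bigr),
\end{aligned}
\label{eq:ideal}
\end{equation}
where $\eta\in(0,1]$ and $\Omega\ge K\eta^{-4}$.
Write this system as
$\bx=(\bar\bB+\bX\bY^\T)\sigma(\bx)+\bar\bc$.
Here $\sigma$ acts cell by cell, and $\bar\bB$ is block diagonal, equal to $\bB$ on type-2 cells and zero elsewhere.
Column $(j,i)$ of $\bX$ is $\eta\bu_j$, placed in cell $(j,i)$.
Column $(1,i)$ of $\bY$ is $\eta\bv_2$, placed in cell $(2,i)$, and column $(2,i)$ has the block $W_{ij}\bv_1/(\eta^3\Omega)$ in each cell $(1,j)$.
Then $\|\bar\bc\|_*\le1$ and
$\|\bX\|_*,\|\bY\|_*\le\eta\max(1,\|\bu_1\|,\|\bv_1\|)$.

The matrix $\bX\bY^\T$ is not symmetric, so we add $2n$ cells of type~3, with state $\bx'$.
Let $\bC$ have block rows $\bg_1\bX_k^\T+\bg_2\bY_k^\T$, where $\bX_k,\bY_k$ are the $k$th columns, and let $\bar\bJ=\bI\otimes\bJ_3$.
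By the choice of $\bg_1$ and $\bg_2$,
\begin{equation*}
\bC^\T(\bar\bJ-\bar\bJ^\T)\bC=\bX\bY^\T-\bY\bX^\T.
\end{equation*}
Thus, $\bZ=\bX\bY^\T-\bC^\T\bar\bJ\bC$ is symmetric.
Define $\tilde\bx=(\bx,\bx')$, $\tilde\bc=(\bar\bc,\mathbf0)$, and
\begin{equation*}
\tilde\bQ=\begin{pmatrix}\bar\bB&\bO\\\bO&\bO\end{pmatrix}
+\begin{pmatrix}\bZ&\bC^\T\\\bC&\bO\end{pmatrix}.
\end{equation*}
The second summand has $\|\cdot\|_*$-norm at most $K_1\eta$, where $K_1$ depends only on $\bu_1,\bv_1,\bg_1,\bg_2,\bJ_3$.
Fix $\eta$ with $K_1\eta\max(L,\ell)\le(1-\theta_*)/4$, and then fix $\theta$ so that $\Omega\ge K\eta^{-4}$.
The spectrum of $\bar\bB$ lies in $[-\theta_*,\theta_*/\ell]$.
Hence that of $\tilde\bQ$ lies in $[-1+2\nu,1/\ell-2\nu]$ for $\nu=(1-\theta_*)/(4\ell)$.

\textit{Step 5 (every approximate solution is useful).}
Let $\epsilon_0\in(0,1]$, and suppose that
\begin{equation}
\|\tilde\bx-\tilde\bQ\sigma(\tilde\bx)-\tilde\bc\|_*\le\epsilon_1(1+\|\tilde\bx\|_*),
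\label{eq:approx}
\end{equation}
where $\epsilon_1\le(1-\theta_*)/4$.
The second inequality in Eq.~\eqref{eq:cell} and $\|\bB\|\le\theta_*$ give
$\|\tilde\bx\|_*\le\frac{1+\theta_*}{2}\|\tilde\bx\|_*+2\sqrt{m_2}\|\bp_2\|+2$.
Therefore,
\begin{equation*}
\|\tilde\bx\|_*\le R=4(\sqrt{m_2}\,\|\bp_2\|+1)/(1-\theta_*),
\end{equation*}
independently of $n$ and $m_3$.
Given $m_2$, choose $m_3$ so that $\|\sigma_3(\bu)-\bJ_3\bu\|\le\epsilon_0$ for $\|\bu\|\le R$, and choose $\epsilon_1\le\epsilon_0/(1+R)$.
In the rest of this step, the constants in $O(\cdot)$ are independent of $n$, $m_2$, $m_3$, and $\epsilon_0$.

The second block row of Eq.~\eqref{eq:approx} gives $\bx'=\bC\sigma(\bx)+O(\epsilon_0)$, and hence $\sigma(\bx')=\bar\bJ\bC\sigma(\bx)+O(\epsilon_0)$.
Substituting this into the first block row shows that each equation in Eq.~\eqref{eq:ideal} holds up to $O(\epsilon_0)$.
Put $t_i=\eta^2\bv_2^\T\sigma_2(\bx_{2,i})$ and $\tau_i=\sum_jW_{ij}\beta(t_j)+h_i$. Then
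\begin{align}
\bx_{1,i}&=t_i\bu_1+O(\epsilon_0),\label{eq:read}\\
\bx_{2,i}-\bB\sigma_2(\bx_{2,i})&=\tau_i\bu_2/(\eta^2\Omega)+O(\epsilon_0).\label{eq:amp}
\end{align}
Since $\beta$ is bounded, so is $\tau_i$.
The first inequality in Eq.~\eqref{eq:cell} now gives $\|\bx_{2,i}\|\le R_0$, where $R_0$ is independent of $n$, $m_2$, $m_3$, and $\epsilon_0$.
We may thus choose $m_2$ in advance so that $\|\sigma_2(\bu)-\bJ_2\bu\|\le\epsilon_0$ for $\|\bu\|\le R_0$.
Replacing $\sigma_2$ by $\bJ_2$ in Eq.~\eqref{eq:amp} and in the definition of $t_i$, and using Eq.~\eqref{eq:gain}, we obtain $t_i=\tau_i+O(\epsilon_0)$.

By Eq.~\eqref{eq:read}, any numbers within $\epsilon_0$ of $\bu_1^\T\bx_{1,i}/\|\bu_1\|^2$ therefore satisfy Eq.~\eqref{eq:rnn}, provided that $\epsilon_0$ is a sufficiently small constant.
The constants are fixed in the order $\eta,\theta,\epsilon_0,m_2,m_3,\epsilon_1$, and none depends on the instance.

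\textit{Step 6 (realization and rounding).}
Let the isometry $\bP$ replace each type-$j$ block by $m_j$ copies scaled by $1/\sqrt{m_j}$.
Let $\bar\bp$ list the corresponding base points, and let $m$ be the total number of copies.
Then $\sigma(\tilde\bx)=\bP^\T(\cF^{\oplus m}(\bar\bp+\bP\tilde\bx)-\cF^{\oplus m}(\bar\bp))$.
Set
\begin{equation*}
\bQ=\bP\tilde\bQ\bP^\T,\qquad \bc=\bar\bp+\bP\tilde\bc-\bQ\cF^{\oplus m}(\bar\bp).
\end{equation*}
For any $\bz$, let $\br=\bz-\bQ\cF^{\oplus m}(\bz)-\bc$ and $\tilde\bx=\bP^\T(\bz-\bar\bp)$.
Then
\begin{align*}
\bz&=\bar\bp+\bP\tilde\bx+(\bI-\bP\bP^\T)\br,\\
\tilde\bx&=\tilde\bQ\bP^\T\bigl(\cF^{\oplus m}(\bz)-\cF^{\oplus m}(\bar\bp)\bigr)+\tilde\bc+\bP^\T\br.
\end{align*}
Hence, for a constant $K_2$, the left-hand side of Eq.~\eqref{eq:approx} is at most $K_2\|\br\|_*$, and $\|\bz\|_*\le K_2(1+\|\tilde\bx\|_*+\|\br\|_*)$.

Each row of $\bQ$ has boundedly many nonzero entries.
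Each entry of $\bQ$ and $\bc$ is determined by a bounded part of the instance and belongs to a fixed finite set of reals.
Replace each nonzero member of this set by a fixed rational within $\varepsilon$ of it.
The rounded data are computable in polynomial time and, for small $\varepsilon$, have the required spectrum.
If $\bz$ satisfies Eq.~\eqref{eq:sim} for the rounded data, then $\|\br\|_*\le K_3\varepsilon(1+\|\bz\|_*)$ for a constant $K_3$.
For a sufficiently small constant $\varepsilon$, the preceding bounds imply Eq.~\eqref{eq:approx}.
Finally, the numbers required in Step~5 are fixed affine functions of bounded blocks of $\bz$, so fixed rational coefficients compute them to accuracy $\epsilon_0$.
The reduction uses finitely many constants and never evaluates $\cF$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hard}]
Let $L=\Lip(\cD)$.

(i) Put $\bQ=\bI-\bH^\T\bH$, $\bc=\bH^\T\by$, and
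\begin{equation*}
\Theta(\bu)=\bu-\bQ^{1/2}\cD(\bc+\bQ^{1/2}\bu).
\end{equation*}
This mapping is $(1+L)$-Lipschitz continuous, $\|\Theta(\mathbf0)\|\le\|\by\|$, and $\bx=\cD(\bc+\bQ^{1/2}\bu)$ satisfies $\res(\bx)\le L\|\Theta(\bu)\|$.
Iterate $\bu\mapsto\bu-\omega\Theta(\bu)$ from zero, with $\omega=\nu/(1+L)^2$.

If $\cD$ is pseudo-contractive, then $\Theta$ is $\nu$-strongly monotone, and the iteration is a contraction with factor $\sqrt{1-\omega\nu}$.
If $\cD=\nabla\psi$ with $\psi(\mathbf0)=0$, then $|\psi(\bz)|\le\|\bz\|^2/2$, and $\Theta$ is the gradient of $\Psi(\bu)=\frac12\|\bu\|^2-\psi(\bc+\bQ^{1/2}\bu)$.
Since $\|\bc+\bQ^{1/2}\bu\|^2\le\|\bc\|^2/\nu+\|\bu\|^2$, we have $\Psi(\mathbf0)-\inf\Psi\le\|\by\|^2/\nu$.
Each step decreases $\Psi$ by at least $\frac\omega2\|\Theta\|^2$.
In either case, one of the first $k$ iterates has $\|\Theta\|^2\le2\|\by\|^2/(k\omega\nu)$.

(iii) The mapping $\cD_T$ is obtained from any longer one by zero extension and cropping, which preserve both cocoercivity and conservativeness.
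Hence both properties fail at one length $T_0$, and Lemma~\ref{lem:sim} applies to $\cF=\cS_{T_0}$.
Given its instance $(\bQ,\bc)$, take $\bU$ from Lemma~\ref{lem:copy}, and define $(\bH,\by)$ by applying Eq.~\eqref{eq:H} to $(\bU\bQ\bU^\T,\bU\bc)$.
The spectrum of $\bH^\T\bH$ lies in a fixed compact subset of $(\mu,\infty)$, and $\|\by\|^2=O(T)$.

Given $\bx$, let $\bz=\bx-\bH^\T(\bH\bx-\by)$ and $\bs=2\bx-\bz$.
Then $\bx=\mathrm{prox}_{\mathfrak{F}}(\bs)$, so $\bz=\bU(\bQ\bU^\T\bs+\bc)$.
Also, $\|\cS(\bz)-\bs\|=2\res(\bx)$.
Thus, $\bU^\T\bz$ has error at most $2\res(\bx)$ in Eq.~\eqref{eq:sim}.

(ii) Similarly, choose $T_0$ so that $\cD_{T_0}$ is neither pseudo-contractive nor conservative.
Fix a rational $\delta\in(0,1/2]$ with $\delta L\le1/2$, and put
\begin{equation*}
\cF=-(1-\delta)\,\cD_{T_0}\circ(\Id-\delta\cD_{T_0})^{-1},\qquad \ell=\frac{1-\delta}{\delta}.
\end{equation*}
The inverse exists and is Lipschitz continuous by the contraction principle.
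The inequality $\|\bz-\delta\cD(\bz)\|\ge(1-\delta)\|\cD(\bz)\|$ gives the growth bound on $\cF$.
An increment $(\bd,\be)$ of $\cD_{T_0}$ becomes the increment $(\bd-\delta\be,-(1-\delta)\be)$ of $\cF$, on which $\Gamma=\ell\langle\bd,\bd-\be\rangle$.
Hence $\cF$ does not have slopes in $[-1,\ell]$.
An asymmetric Jacobian $\bJ$ becomes $\ell(\bI-(\bI-\delta\bJ)^{-1})$, which is asymmetric.
Thus, Lemma~\ref{lem:sim} applies.

Given its instance $(\bQ,\bc)$, the spectrum of $\bQ'=\delta\bI-(1-\delta)\bQ$ lies in a fixed compact subset of $(0,1)$.
Set $\bH=(\bI-\bU\bQ'\bU^\T)^{1/2}$ and $\by=\bH^{-1}\bU\bc$.
Given $\bx$, we have $\bx-\bH^\T(\bH\bx-\by)=\bU\bz$ with $\bz=\bQ'\bU^\T\bx+\bc$, and $\|\bU^\T\bx-\cD_{T_0}^{\oplus m}(\bz)\|\le\res(\bx)$.
For $\hat\bz=\bz-\delta\cD_{T_0}^{\oplus m}(\bz)$,
\begin{equation*}
\hat\bz-\bQ\cF^{\oplus m}(\hat\bz)-\bc=\bz-\bQ'\cD_{T_0}^{\oplus m}(\bz)-\bc
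\end{equation*}
has norm at most $\res(\bx)$.
The computable point $\bz-\delta\bU^\T\bx$ lies within $\delta\res(\bx)$ of $\hat\bz$, and hence has error $O(\res(\bx))$ in Eq.~\eqref{eq:sim}.

It remains to make $\bH$ and $\by$ rational in (ii) and (iii).
All matrices inverted or rooted above have spectra in fixed compact subsets of $(0,\infty)$, so $\bH$ and $\by$ are computable to any inverse-polynomial accuracy in polynomial time.
On the inserted frames, $\bH$ is exactly the identity and needs no rounding.
On the other frames, its spectrum has a constant margin, so rounding preserves the spectral constraints after decreasing $\nu$.
Since $\cD$ is attenuating, any $\bx$ with $\res(\bx)\le1$ for the rounded problem has $\|\bx\|=O(\sqrt T)$.
Sufficiently accurate rounding therefore changes its residual and the decoded point by less than any prescribed constant.
\end{proof}

\section{Proof of Proposition \ref{prop:AM}}
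\label{app:AM}

\begin{proof}
Suppose that $2\cD_{\!\cA}-\Id$ has slopes in $[-b,a]$.
Then $\cD_{\!\cA}$ is continuous.
It agrees with $\cA$ on the open orthant, and hence on $\RR_+^N$.
Thus, $\cA$ is zero-preserving and inherits the slope bound.

Conversely, let $\tilde\cA=2\cA-(1+\frac{a-b}{2})\Id$ and $M=(a+b)/2$.
Then $\tilde\cA$ is zero-preserving and $M$-Lipschitz continuous.
Comparing $\bx$ with the vector whose $n$th entry is replaced by zero gives $|(\tilde\cA(\bx))_n|\le Mx_n$, which is the bound on the mask.
For all real $u,u',\varphi,\varphi'$,
\begin{equation*}
|ue^{\mathrm{i}\varphi}-u'e^{\mathrm{i}\varphi'}|^2=(u-u')^2+2uu'\bigl(1-\cos(\varphi-\varphi')\bigr).
\end{equation*}
Apply this identity to each entry of two inputs, and of the two outputs, of $\bz\mapsto\tilde\cA(|\bz|)\odot\sign(\bz)$, and sum over the entries.
Each of the two sums for the outputs is at most $M^2$ times the corresponding sum for the inputs.
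This mapping is therefore $M$-Lipschitz continuous, which is the slope bound on $2\cD_{\!\cA}-\Id$.

Finally, a potential of $\cD_{\!\cA}$ restricts to one of $\cA$.
If $\cA=\nabla f$, then $f(|\bz|)$ is locally Lipschitz continuous and has gradient $\cD_{\!\cA}(\bz)$ wherever no entry vanishes.
Since $\cD_{\!\cA}$ is continuous, it is the gradient everywhere.
\end{proof}

\end{document}
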